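\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\FD}{FD}

\title{A Short Proof of Convergence for\\ Geometrically Tempered Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tempered Langevin dynamics approaches a target $\pi$ by following the geometric path $\mu_\lambda\propto\nu^{1-\lambda}\pi^\lambda$ from a proposal $\nu$. Chehab, Korba, Stromme and Vacher bounded its Kullback--Leibler divergence to $\pi$ in terms of the schedule and the log-Sobolev constants along the path. Their proof first controls the divergence to the moving distribution and then converts it into a divergence to $\pi$, and each stage needs its own estimates. We give a proof with a single stage. It rests on the fact that $\KL(p,\mu_\lambda)-\KL(\pi,\mu_\lambda)$ is affine in $\lambda$ and equals $\KL(p,\pi)$ at $\lambda=1$. The normalizing constant of the path is neither differentiated nor bounded, and no moment of an intermediate distribution is needed. We recover the theorem under the same assumptions, with half the constant. The same identity gives the discrete-time theorem.
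\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning require samples from a density $\pi$ that can be evaluated only up to a constant factor. Langevin dynamics needs nothing but the score $\nabla\log\pi$, but it is slow when $\pi$ has well-separated modes. \emph{Geometric tempering} \cite{GM,Neal} tries to help by steering the dynamics with $\mu_\lambda\propto\nu^{1-\lambda}\pi^\lambda$, where $\nu$ is easy to sample and $\lambda=\lambda_t$ increases towards $1$.

The main upper bound of Chehab, Korba, Stromme and Vacher \cite[Theorem~1]{CKSV} controls $\KL(p_t,\pi)$, where $p_t$ is the law of this process. Much of its proof deals with the normalizing constant of $\mu_\lambda$, which makes $\KL(p,\mu_\lambda)$ nonlinear in $\lambda$. This nonlinear term does not depend on $p$, so it cancels when we subtract the value at $p=\pi$. The subtracted quantity is non-negative, so the log-Sobolev inequality still applies to the difference. It vanishes at $\lambda=1$, so it never has to be estimated.

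\paragraph{Contributions.}
\begin{enumerate}
\item We prove \cite[Theorem~1]{CKSV}, with half its constant, from one identity (Proposition~\ref{prop:affine}) and one second-moment estimate (Lemma~\ref{lem:slope}). This is Theorem~\ref{th:cont}.
\item The same identity gives the discrete-time bound \cite[Theorem~3]{CKSV} through a one-line recursion. This is Theorem~\ref{th:disc}. The recursion also yields Theorem~\ref{th:cont} from the classical bound for a fixed target, without any regularity theory for time-dependent Fokker--Planck equations.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:background} recalls the standard facts that we use, and Section~\ref{sec:rates} states the two theorems. Section~\ref{sec:affine} proves the identity and lists the steps that it removes. Appendix~\ref{app:cont} completes the proof of Theorem~\ref{th:cont}. Appendix~\ref{app:disc} treats discrete time.

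\paragraph{Related work.}
The closest work is \cite{CKSV}, to which both theorems are due. We keep its use of entropy dissipation and its way of bounding expected potentials by second moments. What we change is the Lyapunov function. Habring and Zach \cite{HZ} extend the bound to general paths, with an unspecified constant. Like \cite{CKSV}, they differentiate the divergence to the moving target, and they justify this step by mollification. Xin, Zhan and Zhang \cite{XZZ} also track the moving target, in R\'enyi divergence. Crucinio and Pathiraja \cite{CP} differentiate $\KL(p_t,\pi)$ directly. They assume that $\nu$ and $\pi$ are strongly log-concave and obtain a different bound, whose continuous-time rate is that of $\pi$ rather than that of the path. Guo, Tao and Chen \cite{GTC} use Girsanov's theorem to bound the divergence with its arguments exchanged.

Two older ideas are related to our Lyapunov function. Grosse, Maddison and Salakhutdinov \cite{GMS} note that $\mu_\lambda$ minimizes $(1-\lambda)\KL(\cdot,\nu)+\lambda\KL(\cdot,\pi)$, and our function is this objective minus its value at $\pi$. Comparing a trajectory with the limiting minimizer instead of the moving one is familiar from gradient flows with vanishing Tikhonov regularization \cite{CPS}. We are not aware of an earlier proof of these theorems along such lines.

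\paragraph{Notation.}
We identify measures with their densities. We write $m(p)=\E_p\|x\|^2$, and $\cP_2$ for the probability measures on $\R^d$ with $m(p)<\infty$. A density $p$ has finite entropy if $p\log p$ is integrable. The Kullback--Leibler and Fisher divergences are $\KL(p,q)=\E_p\log\frac pq$ and $\FD(p,q)=\E_p\|\nabla\log\frac pq\|^2$.

\section{Background}\label{sec:background}

\paragraph{Functional inequalities.}
The log-Sobolev constant $C_{LS}(q)$ is the smallest constant for which $\alpha=C_{LS}(q)^{-1}$ satisfies
\begin{equation}\label{eq:lsi}
\FD(p,q)\ge 2\alpha\KL(p,q)\qquad\text{for all }p.
\end{equation}
This is the usual equivalent form of $\mathrm{ent}_q(f^2)\le 2C_{LS}(q)\,\E_q\|\nabla f\|^2$.

\paragraph{Langevin dynamics.}
The following two results for a fixed target are used only in Appendix~\ref{app:disc}. Let $q\propto e^{-V}$ satisfy \eqref{eq:lsi}, and let $\nabla V$ be $L_q$-Lipschitz. If $p'$ is obtained by running $\ud X_t=-\nabla V(X_t)\,\ud t+\sqrt2\,\ud W_t$ from $p$ for a time $h$, then \cite[Theorem~5.2.1]{BGL}
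\begin{equation}\label{eq:fixed}
\KL(p',q)\le e^{-2\alpha h}\KL(p,q).
\end{equation}
If instead $p'$ is the law of $X-h\nabla V(X)+\sqrt{2h}\,\xi$, with $X\sim p$, an independent standard Gaussian $\xi$, and $0<h\le\alpha/(4L_q^2)$, then \cite[Lemma~3]{VW}
\begin{equation}\label{eq:ula}
\KL(p',q)\le e^{-\alpha h}\KL(p,q)+6h^2dL_q^2.
\end{equation}

\paragraph{Geometric tempering.}
For $\nu\propto e^{-V_\nu}$, $\pi\propto e^{-V_\pi}$ and $\lambda\in[0,1]$, put
\[
V_\lambda=(1-\lambda)V_\nu+\lambda V_\pi,\qquad
\mu_\lambda=c_\lambda\,\nu^{1-\lambda}\pi^\lambda\propto e^{-V_\lambda},
\]
where $c_\lambda$ is the normalizing constant. Given a schedule $(\lambda_t)_{t\ge0}$, tempered Langevin dynamics is
\begin{equation}\label{eq:sde}
\ud X_t=-\nabla V_{\lambda_t}(X_t)\,\ud t+\sqrt2\,\ud W_t,\qquad X_0\sim p_0 .
\end{equation}

\section{Convergence rates for tempered Langevin dynamics}\label{sec:rates}

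We work under the two assumptions of \cite{CKSV}.

\begin{assumption}[Schedule]\label{as:schedule}
The map $t\mapsto\lambda_t\in[0,1]$ is non-decreasing and weakly differentiable, that is, locally absolutely continuous on $[0,\infty)$.
\end{assumption}

\begin{assumption}[Smooth and dissipative potentials]\label{as:potentials}
For $q\in\{\nu,\pi\}$, the gradient $\nabla V_q$ is $L_q$-Lipschitz, and there are $a_q,b_q>0$ such that $\langle\nabla V_q(x),x\rangle\ge a_q\|x\|^2-b_q$ for all $x$.
\end{assumption}

We abbreviate
\[
L=L_\nu+L_\pi,\qquad a=a_\nu\wedge a_\pi,\qquad b=b_\nu+b_\pi,\qquad R=\frac{d+b}{a}.
\]
Every $\nabla V_\lambda$ is then $L$-Lipschitz and satisfies
\begin{equation}\label{eq:diss}
\langle\nabla V_\lambda(x),x\rangle\ge a\|x\|^2-b .
\end{equation}
In particular $V_\lambda$ grows quadratically and $\mu_\lambda$ has Gaussian tails. Both theorems are vacuous unless $\KL(p_0,\mu_{\lambda_0})<\infty$, so we assume this. The entropy inequality $\delta\, m(p_0)\le\KL(p_0,\mu_{\lambda_0})+\log\E_{\mu_{\lambda_0}}e^{\delta\|x\|^2}$ with small $\delta>0$ then shows that $p_0\in\cP_2$, and hence that $p_0$ has finite entropy.

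\begin{theorem}[Continuous time]\label{th:cont}
Let Assumptions~\ref{as:schedule} and~\ref{as:potentials} hold, and let $\alpha_t=C_{LS}(\mu_{\lambda_t})^{-1}$ be locally integrable. Put $B=L\,(m(p_0)+2R)$. For all $t\ge0$, the law $p_t$ of \eqref{eq:sde} satisfies
\[
\KL(p_t,\pi)\le e^{-2\int_0^t\alpha_s\ud s}\KL(p_0,\mu_{\lambda_0})+B(1-\lambda_t)+B\int_0^t\dot\lambda_s\,e^{-2\int_s^t\alpha_v\ud v}\,\ud s .
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof-cont}. Theorem~1 of \cite{CKSV} is the same inequality with $A=2B$ in place of $B$, so it follows.

The Euler--Maruyama scheme for \eqref{eq:sde}, with step sizes $h_k>0$ and independent standard Gaussians $\xi_k$, is
\begin{equation}\label{eq:scheme}
X_k=X_{k-1}-h_k\nabla V_{\lambda_k}(X_{k-1})+\sqrt{2h_k}\,\xi_k,\qquad X_0\sim p_0 .
\end{equation}

\begin{theorem}[Discrete time]\label{th:disc}
Let Assumption~\ref{as:potentials} hold, and let $(\lambda_k)_{k\ge0}$ be non-decreasing in $[0,1]$. Put $\alpha_k=C_{LS}(\mu_{\lambda_k})^{-1}$ and $L_k=(1-\lambda_k)L_\nu+\lambda_kL_\pi$, and suppose that $h_k\le\min\{\alpha_k/(4L_k^2),\,a/(2L^2)\}$ for all $k$. Then the law $p_k$ of \eqref{eq:scheme} satisfies
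\begin{multline*}
\KL(p_k,\pi)\le e^{-\sum_{j=1}^k\alpha_jh_j}\KL(p_0,\mu_{\lambda_0})+B'(1-\lambda_k)\\
+B'\sum_{i=1}^k(\lambda_i-\lambda_{i-1})\,e^{-\sum_{j=i}^k\alpha_jh_j}
+6d\sum_{i=1}^kh_i^2L_i^2\,e^{-\sum_{j=i+1}^k\alpha_jh_j},
\end{multline*}
where $B'=L\big(\max\{m(p_0),\frac{2d+3b}{a}\}+R\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:proof-disc}. Theorem~3 of \cite{CKSV} has the constant $A'=2L\big(\max\{m(p_0),\frac{2d+3b}{a\wedge1}\}+3R\big)\ge 2B'$ and also requires $h_k\le1$, so it follows too.

\section{Centering at the target removes the normalizing constant}\label{sec:affine}

For $p\in\cP_2$ with finite entropy, define
\begin{equation}\label{eq:def}
F_\lambda(p)=\KL(p,\mu_\lambda)-\KL(\pi,\mu_\lambda),\qquad
D(p)=\E_p[V_\pi-V_\nu]-\E_\pi[V_\pi-V_\nu].
\end{equation}
All terms are finite because the potentials grow quadratically. The function $F_\lambda$ may be negative, but it always satisfies
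\begin{equation}\label{eq:below}
F_\lambda(p)\le\KL(p,\mu_\lambda).
\end{equation}

\begin{proposition}[The centered divergence is affine]\label{prop:affine}
For all $\lambda\in[0,1]$,
\begin{align}
F_\lambda(p)&=\lambda\KL(p,\pi)+(1-\lambda)\big(\KL(p,\nu)-\KL(\pi,\nu)\big)\label{eq:affine1}\\
&=\KL(p,\pi)-(1-\lambda)D(p).\label{eq:affine2}
\end{align}
\end{proposition}

\begin{proof}
We have $\KL(p,\mu_\lambda)=\lambda\KL(p,\pi)+(1-\lambda)\KL(p,\nu)-\log c_\lambda$. Subtracting the case $p=\pi$ gives \eqref{eq:affine1}. Then \eqref{eq:affine2} follows from $D(p)=\E_p\log\frac\nu\pi-\E_\pi\log\frac\nu\pi=\KL(p,\pi)-\KL(p,\nu)+\KL(\pi,\nu)$.
\end{proof}

Form \eqref{eq:affine1} involves only fixed reference measures, so it is easy to differentiate along the dynamics. Form \eqref{eq:affine2} shows that the single slope $D(p)$ accounts both for raising $\lambda$ and for stopping short of $\lambda=1$. As a result, three parts of the proof in \cite[Appendix~A]{CKSV} have no counterpart here:
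\begin{itemize}
\item the time derivative of $\log\mu_{\lambda_t}$ and of its normalizing constant;
\item the comparison of expectations under $p_t$ and $\mu_{\lambda_t}$, with the moment bound for $\mu_{\lambda_t}$ that it requires (Lemma~10 there);
\item the bound on $\log c_\lambda$ (Lemma~11 there) and the passage from $\KL(p_t,\mu_{\lambda_t})$ to $\KL(p_t,\pi)$ that uses it.
\end{itemize}
The only estimate left is an upper bound on $D$, which corresponds to Lemma~12 there. We prove it from scratch in Appendix~\ref{app:slope}.

\section{Conclusion}

Once the divergence to the moving target is centered at $\pi$, the analysis of tempered Langevin dynamics is the classical one for a fixed target, plus the single term $\dot\lambda_tD(p_t)$. The argument relies on $V_\lambda$ being affine in $\lambda$, so it does not cover the other paths of \cite{HZ}. The lower bounds of \cite{CKSV} are separate results, which we have not revisited.

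\appendix

\section{Convergence in continuous time}\label{app:cont}

\subsection{Well-posedness and entropy dissipation}\label{app:wellposed}

The drift in \eqref{eq:sde} is Lipschitz with linear growth, uniformly in time. For any measurable schedule there is therefore a unique strong solution, and $m(p_t)$ is locally bounded. Its law solves the Fokker--Planck equation $\partial_tp_t=\nabla\cdot\big(p_t\nabla\log(p_t/\mu_{\lambda_t})\big)$. For a fixed $q\in\{\nu,\pi\}$, the function $t\mapsto\KL(p_t,q)$ is locally absolutely continuous on $[0,\infty)$, and for almost every $t$
\begin{equation}\label{eq:dissipation}
\frac{\ud}{\ud t}\KL(p_t,q)=-\E_{p_t}\Big\langle\nabla\log\frac{p_t}{q},\,\nabla\log\frac{p_t}{\mu_{\lambda_t}}\Big\rangle .
\end{equation}

This is the usual integration by parts, of the kind that \cite{CKSV} performs directly. For completeness, we state the two textbook results that justify it.
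\begin{itemize}
\item Let a probability solution of $\partial_tp_t=\Delta p_t-\nabla\cdot(p_t\beta_t)$ start with finite entropy. If $\E_{p_t}\|\beta_t\|^2+m(p_t)$ is locally integrable on $[0,\infty)$, then so is $\E_{p_t}\|\nabla\log p_t\|^2$ \cite[Theorem~7.4.1]{BKRS}.
\item Let a weakly continuous curve in $\cP_2$ solve $\partial_tp_t+\nabla\cdot(p_tv_t)=0$, and let $\nabla\log q$ be Lipschitz. If $\E_{p_t}\|v_t\|^2+\FD(p_t,q)$ is locally integrable, then $\KL(p_t,q)$ is locally absolutely continuous with derivative $\E_{p_t}\langle\nabla\log\frac{p_t}q,v_t\rangle$ \cite[Theorem~8.3.1, Sections~10.1.2 and~10.4]{AGS}.
\end{itemize}
Since the gradients of the potentials grow at most linearly, the first result supplies the hypothesis of the second for $v_t=-\nabla\log(p_t/\mu_{\lambda_t})$.

\subsection{Proof of Theorem~\ref{th:cont}}\label{app:proof-cont}

We need one estimate, which is proved in Appendix~\ref{app:slope}.

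\begin{lemma}[Bounded slope]\label{lem:slope}
For all $p\in\cP_2$ we have $D(p)\le L\,(\max\{m(p),R\}+R)$. Along \eqref{eq:sde}, with any measurable schedule in $[0,1]$, we have $D(p_t)\le B$.
\end{lemma}

\paragraph{Step 1: contraction of the centered divergence.}
Let $f(t)=F_{\lambda_t}(p_t)$. By \eqref{eq:affine1} and Appendix~\ref{app:wellposed}, $f$ is locally absolutely continuous. The product rule and \eqref{eq:dissipation} give, for almost every $t$,
\begin{align*}
f'(t)&=-\E_{p_t}\Big\langle\lambda_t\nabla\log\frac{p_t}{\pi}+(1-\lambda_t)\nabla\log\frac{p_t}{\nu},\,\nabla\log\frac{p_t}{\mu_{\lambda_t}}\Big\rangle+\dot\lambda_tD(p_t)\\
&=-\FD(p_t,\mu_{\lambda_t})+\dot\lambda_tD(p_t)\\
&\le-2\alpha_tf(t)+B\dot\lambda_t .
\end{align*}
The last line uses \eqref{eq:lsi} and \eqref{eq:below} for the first term, and Lemma~\ref{lem:slope} and $\dot\lambda_t\ge0$ for the second.

\paragraph{Step 2: integration.}
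Fix $t$ and put $w(s)=\exp(-2\int_s^t\alpha_v\,\ud v)$. Step~1 says that $(wf)'\le Bw\dot\lambda$. Integrating over $[0,t]$ and using \eqref{eq:affine2}, we get
\[
\KL(p_t,\pi)-(1-\lambda_t)D(p_t)=f(t)\le w(0)f(0)+B\int_0^t\dot\lambda_s\,w(s)\,\ud s .
\]
Since $f(0)\le\KL(p_0,\mu_{\lambda_0})$ and $D(p_t)\le B$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:slope}}\label{app:slope}

The argument is that of \cite[Appendix~A.4]{CKSV}. The factor $2$ is gained simply by keeping the $\frac12$ in Taylor's inequality.

By It\^o's formula and \eqref{eq:diss},
\[
\frac{\ud}{\ud t}m(p_t)=2d-2\,\E_{p_t}\langle\nabla V_{\lambda_t}(x),x\rangle\le2a\,\big(R-m(p_t)\big).
\]
Hence $m(p_t)\le m(p_0)+R$. In the stationary case $\lambda\equiv1$, $p_0=\pi$, the left side vanishes, so $m(\pi)\le R$.

By \eqref{eq:diss}, each $V_\lambda$ increases along rays outside the ball $\|x\|^2\le b/a$, so it has a global minimizer $x_\lambda$ in that ball. Adding constants to the potentials does not change $D$, so we may assume $\min V_\nu=\min V_\pi=0$. Then
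\[
0\le V_\pi(x)\le\tfrac12L_\pi\|x-x_1\|^2\le L_\pi(\|x\|^2+R),
\]
and likewise for $V_\nu$. Dropping the non-positive terms in $D(p)$ leaves
\[
D(p)\le\E_pV_\pi+\E_\pi V_\nu\le L_\pi\,(m(p)+R)+2L_\nu R\le L\,(\max\{m(p),R\}+R).
\]
For $p=p_t$ this is at most $L\,(m(p_0)+2R)=B$. \qed

\section{Convergence in discrete time}\label{app:disc}

The proof of Theorem~\ref{th:cont} above uses nothing from this appendix.

\subsection{Proof of Theorem~\ref{th:disc}}\label{app:proof-disc}

\begin{lemma}[Recursion]\label{lem:recursion}
Let $0\le\ell_0\le\dots\le\ell_n\le1$, and let $q_0,\dots,q_n\in\cP_2$ satisfy $\KL(q_0,\mu_{\ell_0})<\infty$ and $D(q_i)\le C$ for all $i$. Suppose that, for some $\rho_i\in(0,1]$ and $\varepsilon_i\ge0$,
\[
\KL(q_i,\mu_{\ell_i})\le\rho_i\KL(q_{i-1},\mu_{\ell_i})+\varepsilon_i\qquad(1\le i\le n).
\]
Then, with $w_i=\prod_{j=i+1}^n\rho_j$,
\[
\KL(q_n,\pi)\le w_0\KL(q_0,\mu_{\ell_0})+C(1-\ell_n)+\sum_{i=1}^n\big(C(\ell_i-\ell_{i-1})\,w_{i-1}+\varepsilon_iw_i\big).
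\]
\end{lemma}

\begin{proof}
By induction, each $q_i$ has finite entropy. Subtract $\KL(\pi,\mu_{\ell_i})$ from the left side of the hypothesis, and the smaller number $\rho_i\KL(\pi,\mu_{\ell_i})$ from the right side. With \eqref{eq:affine2}, this gives
\[
F_{\ell_i}(q_i)\le\rho_iF_{\ell_i}(q_{i-1})+\varepsilon_i\le\rho_i\big(F_{\ell_{i-1}}(q_{i-1})+C(\ell_i-\ell_{i-1})\big)+\varepsilon_i .
\]
Iterate, and use \eqref{eq:below} at $i=0$ and \eqref{eq:affine2} at $i=n$.
\end{proof}

By \eqref{eq:ula}, the laws $p_i$ of \eqref{eq:scheme} satisfy the one-step hypothesis with $\ell_i=\lambda_i$, $\rho_i=e^{-\alpha_ih_i}$ and $\varepsilon_i=6h_i^2dL_i^2$. It remains to check that $D(p_k)\le B'$.

With $x_\lambda$ as in Appendix~\ref{app:slope}, we have $\|\nabla V_\lambda(x)\|^2\le L^2\|x-x_\lambda\|^2\le2L^2(\|x\|^2+b/a)$. Expanding the square in \eqref{eq:scheme} and using \eqref{eq:diss} and $2h_kL^2\le a$, we obtain
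\begin{align*}
m(p_k)&\le m(p_{k-1})+2h_k\big(d+b-a\,m(p_{k-1})\big)+h_k\big(a\,m(p_{k-1})+b\big)\\
&=(1-ah_k)\,m(p_{k-1})+ah_k\,\frac{2d+3b}{a}.
\end{align*}
Letting $\|x\|\to\infty$ in \eqref{eq:diss} shows that $a\le L$, so $ah_k\le\frac12$. Hence $m(p_k)\le\max\{m(p_0),(2d+3b)/a\}$ for all $k$. This maximum is at least $R$, so Lemma~\ref{lem:slope} gives $D(p_k)\le B'$. \qed

\subsection{Theorem~\ref{th:cont} without the Fokker--Planck equation}

Lemma~\ref{lem:recursion} also gives Theorem~\ref{th:cont} from the fixed-target bound \eqref{eq:fixed}, without the two regularity results cited in Appendix~\ref{app:wellposed}.

Fix $t>0$, and put $t_i=it/n$ and $w(s)=\exp(-2\int_s^t\alpha_v\,\ud v)$. Let $s_0=0$, and choose $s_i\in[t_{i-1},t_i]$ at which $\alpha$ is at least its average over that interval. Let $X^n$ solve \eqref{eq:sde} with the same $X_0$ and $W$, but with the schedule $\lambda^n$ that equals $\lambda_{s_i}$ on $[t_{i-1},t_i)$. Let $q_i$ be the law of $X^n_{t_i}$. By \eqref{eq:fixed} and Lemma~\ref{lem:slope}, Lemma~\ref{lem:recursion} applies with $\ell_i=\lambda_{s_i}$, $\rho_i=w(t_{i-1})/w(t_i)$, $\varepsilon_i=0$ and $C=B$. Thus
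\[
\KL(q_n,\pi)\le w(0)\KL(p_0,\mu_{\lambda_0})+B(1-\lambda_{s_n})+B\sum_{i=1}^nw(t_{i-1})(\lambda_{s_i}-\lambda_{s_{i-1}}).
\]
The last sum is a Riemann--Stieltjes sum, and $w$ and $\lambda$ are continuous, so the right side tends to the bound of Theorem~\ref{th:cont} as $n\to\infty$. For the left side, Gr\"onwall's inequality gives, almost surely,
\[
\|X^n_t-X_t\|\le e^{Lt}\sup_{s<t}|\lambda^n_s-\lambda_s|\int_0^t\|\nabla(V_\pi-V_\nu)(X_s)\|\,\ud s\longrightarrow0 .
\]
So $q_n\to p_t$ weakly, and the lower semicontinuity of $\KL(\cdot,\pi)$ completes the proof. \qed

\end{document}
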